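\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf A Short Proof of the Threshold for Inefficient Alliances\\ in Coalitional General Lotto Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two players who face a common adversary in separate General Lotto games can sometimes both gain when one gives budget to the other, even if only a fixed fraction $\beta\in(0,1]$ of the gift arrives. Shah, Paarporn, and Marden characterized when this happens by working through four regimes of the adversary's best response. We give a short proof that needs neither those regimes nor the associated payoff formulas. A single inequality, valid for every best response, reduces the question to a linear condition on the size of the gift. We prove the characterization with two necessary corrections to its printed statement: one inequality is reversed, and games with equal budget-to-valuation ratios admit no mutually beneficial transfer. The same argument recovers the threshold on $\beta$ above which a transfer can raise the players' combined payoff.
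\end{abstract}

\section{Introduction}

An agent in a conflict may profit from giving resources to an ally, because a stronger ally draws the opponent's effort away from the donor. When part of the gift is lost on the way, the diversion costs more. This leads to a quantitative question: \textbf{How efficient must a transfer be for both allies to gain?}

The \emph{coalitional Colonel Blotto game} of Kovenock and Roberson \cite{KR12} is a standard model for this question. They computed the adversary's best response and determined when a lossless transfer helps both players. Shah, Paarporn, and Marden \cite{SPM} extended the characterization to lossy transfers, under General Lotto payoffs. Theirs is the only proof of that extension known to us. It imports a four-case table of best responses from \cite{KR12}, differentiates the resulting payoffs by case and by direction of transfer, and needs further arguments for transfers that leave the initial case. More recent work on other alliance mechanisms \cite{SM} and on uncertain budgets \cite{HSM} uses the same division into cases.

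Our main contribution is \textbf{a proof of this characterization that rests on one inequality, valid in all of the cases at once} (Theorem~\ref{thm:mutual}). We measure the adversary's effort against each player relative to that player's budget. In these variables, a transfer changes the adversary's budget constraint and leaves their objective alone. Large and small transfers are then handled by the same calculation, and the only outside result we use is the value of the one-on-one General Lotto game. The statement printed in \cite{SPM} needs a reversed inequality and the exclusion of a boundary case; we explain both after Theorem~\ref{thm:mutual}.

We then show that \textbf{the same argument determines when a transfer can raise the sum of the players' payoffs} (Theorem~\ref{thm:alliance}), which is the second result of \cite{SPM}.

Several ingredients are known. The comparison of the adversary's marginal returns comes from \cite{KR12}, and we rederive the part we need. The dependence of Lotto payoffs on the budget ratio alone is standard \cite{PM}. Asking whether an old optimum remains affordable is the revealed-preference argument of consumer theory. For lossless transfers, Hakobyan, Shah, and Marden \cite[Lemma~8]{HSM} show, case by case, that a gain for the donor implies a gain for the recipient; the last line of our proof of Theorem~\ref{thm:mutual} plays that role.

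\section{Model}

\subsection{General Lotto Game}

A player with budget $X>0$ and an adversary with budget $A\geq0$ compete for contests of total valuation $\phi$. Each contest goes to the larger allocation, with ties going to the player, and budgets must be respected in expectation. We call $p=A/X$ the \emph{pressure} on the player. In equilibrium \cite{KR21}, the adversary receives $\phi f(p)$ and the player receives $\phi(1-f(p))$, where
\begin{equation*}
f(p)=\begin{cases} p/2 & 0\leq p\leq 1,\\ 1-1/(2p) & p>1.\end{cases}
\end{equation*}
The function $f$ is strictly increasing, concave, and continuously differentiable, with
\begin{equation*}
f'(p)=\frac{1}{2\,m(p)^2},\qquad m(p)\triangleq\max\{1,p\}.
\end{equation*}

\subsection{Inefficient Coalitional Game}

We use the model of \cite{SPM}, with a fixed $\beta\in(0,1]$.

\subsubsection*{Stage 0: Initial Game}
A game is a tuple $G=(\phi_1,\phi_2,X_1,X_2)\in\mathbb{R}^4_{>0}$. Player $i\in\{1,2\}$ has budget $X_i$ and takes part in Lotto game $i$, of total valuation $\phi_i$. The opponent in both is an adversary with total budget $1$.

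\subsubsection*{Stage 1: Alliance Formation}
A transfer $\tau\in(-X_2,X_1)$ induces the game $\overline G$ with the same valuations and with budgets
\begin{equation*}
(\overline X_1,\overline X_2)=\begin{cases}(X_1-\tau,\ X_2+\beta\tau) & \tau\geq0,\\ (X_1+\beta|\tau|,\ X_2-|\tau|) & \tau<0.\end{cases}
\end{equation*}
A bar on any quantity refers to the induced game.

\subsubsection*{Stage 2: Adversarial Response}
The adversary splits their budget so as to maximize their total payoff. Putting pressure $p_i$ on Player $i$ costs $X_ip_i$, so in $G$ they solve
\begin{equation}\label{eq:adv}
\begin{aligned}
\max_{p_1,p_2\geq0}\quad &\phi_1f(p_1)+\phi_2f(p_2)\\
\text{subject to}\quad &X_1p_1+X_2p_2\leq1.
\end{aligned}
\end{equation}
In $\overline G$ they solve the same problem with $\overline X_i$ in place of $X_i$. From now on, $(p_1,p_2)$ and $(\overline p_1,\overline p_2)$ denote optimal pairs in $G$ and $\overline G$. Every optimal pair exhausts the budget. If there are several, our results hold whichever is chosen.

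\subsubsection*{Stage 3: Final Payoffs}
Player $i$ receives $U_i(\tau)=\phi_i(1-f(\overline p_i))$. The three agents' payoffs sum to $\phi_1+\phi_2$.

\subsection{Mutually Beneficial Alliances}

A transfer is \emph{mutually beneficial} if $U_i(\tau)>U_i(0)$ for both players. Since $f$ is strictly increasing, this means exactly that
\begin{equation*}
\overline p_1<p_1\quad\text{and}\quad\overline p_2<p_2.
\end{equation*}

\section{Mutually Beneficial Inefficient Transfers}

We label the players so that $\phi_2/\phi_1\leq X_2/X_1$, which loses no generality.

\begin{theorem}[{\cite[Theorem~1]{SPM}}, corrected]\label{thm:mutual}
Suppose that $\beta\in(0,1]$ and $\phi_2/\phi_1\leq X_2/X_1$. A mutually beneficial transfer exists in $G$ if and only if
\begin{equation}\label{eq:cond}
X_1X_2<\frac{\phi_2}{\phi_1}<\frac{X_2}{X_1}
\end{equation}
and $\beta>\beta^*$, where
\begin{equation*}
\beta^*\triangleq\min\left\{\sqrt{\frac{4\phi_2X_1}{\phi_1X_2^3}}-\frac{X_1}{X_2},\ \sqrt{\frac{4\phi_2X_1}{\phi_1X_2}}+\frac{X_1}{X_2}\right\}.
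\end{equation*}
Every such transfer has $\tau<0$.
\end{theorem}

We first comment on the two differences from the arXiv statement of \cite{SPM}. Both agree with the conclusions of Cases~1 and~4 of the proof given there.

First, \cite{SPM} prints $\phi_1X_1X_2>\phi_2$ in place of the left inequality in \eqref{eq:cond}. This is a misprint: that paper's own example $G^1=(1,1.2,0.5,1.5)$ has a mutually beneficial transfer at $\beta=1$, and it has $\phi_1X_1X_2<\phi_2$.

Second, the right inequality in \eqref{eq:cond} must be strict. The game $(1,4,\tfrac12,2)$ has $\phi_1X_1X_2<\phi_2$ and $\beta^*=\tfrac34$. However, it also has $\phi_2/\phi_1=X_2/X_1$, and Step~2 below shows that no transfer helps both players in such a game.

\begin{proof}
For any game, define
\begin{equation*}
r\triangleq\sqrt{\frac{\phi_2X_1}{\phi_1X_2}},\quad
s\triangleq\sqrt{\frac{\phi_1X_1X_2}{\phi_2}},\quad
c\triangleq\min\left\{\frac{1-s}{X_2},1\right\}.
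\end{equation*}
Condition \eqref{eq:cond} says that $s<1$ and $r<1$. Since $rs=X_1$,
\begin{equation}\label{eq:beta}
\beta^*=X_1/X_2+2rc.
\end{equation}

\subsubsection*{Step 1: The key inequality}
We claim that in every game, whatever the value of $r$,
\begin{equation}\label{eq:key}
rp_1\leq m(p_2),
\end{equation}
with equality if $r<1$ and $p_2>0$.

The adversary's marginal return on budget in Lotto game $i$ is $\phi_i/(2X_i\,m(p_i)^2)$. At an optimum, a Lotto game that receives positive budget has a marginal return at least as large as the other's. So if $p_1>0$, then $r\,m(p_1)\leq m(p_2)$, which gives \eqref{eq:key}; if $p_1=0$, then \eqref{eq:key} is trivial. Likewise, if $p_2>0$, then $r\,m(p_1)\geq m(p_2)\geq1$. When $r<1$, this forces $m(p_1)=p_1$, and equality follows.

Multiplying \eqref{eq:key} by $s$ and using $X_1p_1+X_2p_2=1$ puts it in the equivalent form
\begin{equation}\label{eq:budget}
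1\leq s\,m(p_2)+X_2p_2 .
\end{equation}
For a game with $r<1$, we read off the following. If $p_2=0$, then $s\geq1$. If $p_2>0$, then equality in \eqref{eq:budget} gives $s<1$ and
\begin{equation}\label{eq:c}
p_2=c\,m(p_2).
\end{equation}
Indeed, either $p_2\leq1$ and $p_2=(1-s)/X_2=c$, or $p_2>1$ and $s+X_2<1$, so that $c=1$. Finally, $p_1>p_2$: this is clear if $p_2=0$, and otherwise $p_1=m(p_2)/r$.

\subsubsection*{Step 2: Transfers that cannot help}
If a pair that is optimal in $G$ remains affordable in $\overline G$, then the adversary's payoff does not fall, so the sum of the players' payoffs does not rise.

If $r=1$, then putting pressure $1/(X_1+X_2)$ on both players exhausts the budget and equalizes the marginal returns, so it is optimal by concavity. It remains affordable after every transfer, because $\overline X_1+\overline X_2\leq X_1+X_2$.

If $r<1$, then a transfer $\tau\geq0$ changes the cost of $(p_1,p_2)$ by $\tau(\beta p_2-p_1)\leq0$, so this pair remains affordable. If also $s\geq1$, then $p_2=0$, and no transfer can help Player~2.

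Hence a mutually beneficial transfer requires $r<1$, $s<1$, and $\tau=-t$ with $0<t<X_2$. We assume these from here on. In particular, $p_2>0$, and \eqref{eq:key} and \eqref{eq:budget} are equalities in $G$.

\subsubsection*{Step 3: The threshold}
The function $h(p)\triangleq\overline s\,m(p)+\overline X_2\,p$ is strictly increasing. Equality in \eqref{eq:budget}, together with \eqref{eq:c}, gives
\begin{equation*}
h(p_2)-1=m(p_2)\,\bigl(\overline s-(s+ct)\bigr).
\end{equation*}
To find the sign, we compare squares. We have $\phi_2\overline s^{\,2}=\phi_1(X_1+\beta t)(X_2-t)$ and $\phi_2s=\phi_1X_2r$, so by \eqref{eq:beta},
\begin{multline*}
\phi_2\bigl(\overline s^{\,2}-(s+ct)^2\bigr)\\
=\phi_1X_2(\beta-\beta^*)\,t-(\beta\phi_1+c^2\phi_2)\,t^2 .
\end{multline*}
Therefore
\begin{equation}\label{eq:tstar}
h(p_2)>1\iff t<t^*\triangleq\frac{\phi_1X_2(\beta-\beta^*)}{\beta\phi_1+c^2\phi_2}.
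\end{equation}

Suppose that Player~2 gains. Then $h(p_2)>h(\overline p_2)\geq1$, by \eqref{eq:budget} applied to $\overline G$. Thus $t^*>t>0$, and so $\beta>\beta^*$.

Conversely, suppose that $\beta>\beta^*$. Take any $t\in(0,t^*)$ small enough that $t<X_2$ and $\overline r<1$. By Step~1 applied to $\overline G$, either $\overline p_2=0$ or $h(\overline p_2)=1<h(p_2)$. Either way, $\overline p_2<p_2$. Since $\overline r>r$, it follows from \eqref{eq:key} that Player~1 gains too:
\begin{equation*}
\overline p_1\leq m(\overline p_2)/\overline r<m(p_2)/r=p_1.\qedhere
\end{equation*}
\end{proof}

The proof also shows how much Player~2 may give. Assume \eqref{eq:cond}, and let $t_0=(\phi_1X_2-\phi_2X_1)/(\phi_1+\beta\phi_2)$ be the amount at which $\overline r=1$. For $t\in(0,X_2)$ with $t\neq t_0$, the transfer $\tau=-t$ is mutually beneficial exactly when $t<\min\{t^*,t_0\}$. Step~3 proves this for $t<t_0$. For $t>t_0$, Step~1 with the indices swapped gives $\overline p_2>\overline p_1$, so Player~2 loses:
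\begin{equation*}
\overline p_2>\frac{1}{\overline X_1+\overline X_2}\geq\frac{1}{X_1+X_2}>p_2 .
\end{equation*}
We leave out $t=t_0$ from this description because the adversary may then have several best responses.

\section{Alliance Optimal Inefficient Transfers}

We next ask when the players can raise the \emph{alliance payoff} $U_1+U_2$, that is, when $\tau=0$ fails to maximize it. We keep the notation $r$, $s$, and $c$ from the preceding proof.

\begin{theorem}[{\cite[Theorem~2]{SPM}}, restated]\label{thm:alliance}
Suppose that $\beta\in(0,1]$ and $\phi_2/\phi_1\leq X_2/X_1$. Some transfer strictly raises the alliance payoff if and only if $r<1$ and
\begin{equation*}
\beta>\beta^\dagger\triangleq rc=\min\left\{\frac{r-X_1}{X_2},\ r\right\}.
\end{equation*}
\end{theorem}

In \cite{SPM}, the condition $\beta\leq\beta^\dagger$ appears as two inequalities. When $0<1-s\leq X_2$, it is written $X_1+\beta X_2\leq r$. When $1-s>X_2$, it is written
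\begin{equation*}
\beta\phi_1-\phi_2\leq\sqrt{\frac{\phi_1\phi_2}{X_1X_2}}\,(X_1-\beta X_2),
\end{equation*}
where the left side minus the right side factors as $\phi_1(\beta-r)(1+rX_2/X_1)$.

\begin{proof}
By Step~2, we need only consider $r<1$ and $\tau=-t<0$. By Step~1, every game with $r<1$ satisfies $p_2/p_1=\max\{0,rc\}$.

If $\beta\leq rc$, then $(p_1,p_2)$ costs $1+t(\beta p_1-p_2)\leq1$ in $\overline G$, so the alliance payoff does not rise.

If $\beta>rc$, then by continuity $\overline r<1$ and $\beta>\overline r\,\overline c$ for small $t$, and hence $\beta\overline p_1>\overline p_2$. The pair $(\overline p_1,\overline p_2)$ then costs $1-t(\beta\overline p_1-\overline p_2)<1$ in $G$. The adversary could have afforded it before the transfer with budget to spare, so the transfer strictly lowers their payoff.
\end{proof}

By \eqref{eq:beta}, the two thresholds are related by
\begin{equation*}
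\beta^*=X_1/X_2+2\beta^\dagger .
\end{equation*}
For the game $G^1$, we have $r=\sqrt{0.4}$, which gives $\beta^\dagger\approx0.0883$ and $\beta^*\approx0.5099$. These are the two values reported in \cite{SPM}.

\section{Conclusion}

We have reproved the characterization of mutually beneficial lossy transfers in the coalitional General Lotto game, after correcting the direction of one inequality and a boundary case. The proof replaces the table of best responses by inequality \eqref{eq:key}, which holds after every transfer and so removes the need to track the adversary's regime. The same inequality gives the range of mutually beneficial transfer sizes, apart from the single size that equalizes the budget-to-valuation ratios, and the threshold for improving the alliance payoff.

\begin{thebibliography}{9}

\bibitem{KR12}
D.~Kovenock and B.~Roberson, ``Coalitional Colonel Blotto games with application to the economics of alliances,'' \emph{Journal of Public Economic Theory}, vol.~14, no.~4, pp.~653--676, 2012.

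\bibitem{SPM}
V.~Shah, K.~Paarporn, and J.~R. Marden, ``Inefficient alliance formation in coalitional Blotto games,'' arXiv:2409.06899, 2024.

\bibitem{SM}
V.~Shah and J.~R. Marden, ``Alliance mechanisms in General Lotto games,'' arXiv:2601.21319, 2026.

\bibitem{HSM}
E.~Hakobyan, V.~Shah, and J.~R. Marden, ``Forming alliances in the fog of war: A General Lotto perspective,'' arXiv:2610.00608, 2026.

\bibitem{PM}
K.~Paarporn and J.~R. Marden, ``Move over, Prisoner's Dilemma: Colonel Blotto has arrived,'' arXiv:2603.25979, 2026.

\bibitem{KR21}
D.~Kovenock and B.~Roberson, ``Generalizations of the General Lotto and Colonel Blotto games,'' \emph{Economic Theory}, vol.~71, pp.~997--1032, 2021.

\end{thebibliography}

\end{document}
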